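# Sharp Prior-Smoothness Thresholds for Laplace Approximation and Geometric MCMC in a Planar Darcy Inverse Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplace approximations and geometric Markov chain Monte Carlo (MCMC) both linearize a nonlinear parameter-to-observable map. We determine how smooth the prior must be for this to work as the noise level $\sigma$ tends to zero. The model is Darcy flow on the two-dimensional torus. The pressure field is observed in white noise for two mean pressure gradients, and the log-permeability is drawn from the prior $\mathcal N(0,(\delta-\gamma\Delta)^{-\alpha})$, $\alpha>1$.

The Laplace approximation with Gauss–Newton covariance converges to the posterior in total variation if and only if $\alpha>3$. For $\alpha<3$, which includes the standard choice $\alpha=2$, the two become mutually singular. For $2<\alpha<3$, the posterior is still asymptotically Gaussian, but homogenization of the unresolved scales displaces its center from the mode. In this range we compute the limiting stationary acceptance rate of simplified manifold MALA. Even with exact derivatives, its step size must shrink like $\sigma^{2(3-\alpha)/(\alpha+1)}$. A correction computed from one Laplace sample restores an acceptance rate tending to one for every $\alpha>2$. For $\alpha<2$, the posterior becomes singular to every Gaussian measure.

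**Keywords:** Bayesian inverse problem, Laplace approximation, geometric MCMC, homogenization, small-noise limit

## 1 Introduction

### 1.1 The reach of local geometry in Bayesian inverse problems

Large Bayesian inverse problems are often solved through the Jacobian of the parameter-to-observable (PtO) map. Evaluated at the maximum a posteriori (MAP) estimate, the Jacobian gives the Laplace approximation (Bui-Thanh et al., 2013). Evaluated at the state of a Markov chain, it gives the proposals of geometric MCMC (Girolami and Calderhead, 2011; Beskos et al., 2017).

Cao, O'Leary-Roseberry, and Ghattas (2024) make the second approach affordable by training a neural operator on Jacobian data. Their sampler imitates the simplified manifold Metropolis-adjusted Langevin algorithm (mMALA). Their experiments also show limits of local geometry. A proposal built on the Laplace approximation stalls at large steps, and the posterior mean differs substantially from the MAP estimate.

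This raises a question that no improvement of the surrogate can settle. Suppose that the Jacobian is exact and that the data identify the parameter. Does local geometry describe the posterior as the noise vanishes? For regular problems of fixed dimension it does. In function space, the number of resolved modes grows as the noise decreases, and we show that the answer depends on the prior.

### 1.2 Three regimes of prior smoothness

We study periodic planar Darcy flow with two experiments, full-field data, and a true parameter drawn from a Matérn-type prior of order $\alpha$. The table summarizes the limits as $\sigma\to0$.

| Prior order | Posterior | Total variation error of Laplace | mMALA acceptance at a fixed step |
|---|---|---|---|
| $\alpha>3$ | Gaussian, centered at the MAP | $0$ | $1$ |
| $\alpha=3$ | Gaussian, bounded shift | in $(0,1)$ | in $(0,1)$ |
| $2<\alpha<3$ | Gaussian, diverging shift | $1$ | $0$ |
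| $\alpha=2$ | left open | $1$ | left open |
| $1<\alpha<2$ | singular to all Gaussians | $1$ | $0$ |

Shifts are measured in posterior standard deviations.

The following heuristic explains the two thresholds. The data resolve frequencies up to $N=\sigma^{-1/(\alpha+1)}$, and posterior fluctuations have amplitude $N^{1-\alpha}$. These fluctuations change the effective permeability, and hence the pressure, by an amount of order $N^{2-2\alpha}$. Linearization misses this change, which exceeds the noise when $\alpha<3$. The change is an average over $N^2$ modes, so its random part is about $N$ times smaller. That part exceeds the noise when $\alpha<2$.

### 1.3 Literature review

#### 1.3.1 Gaussian approximation of posteriors

*Laplace approximation.* Schillings et al. (2020) prove small-noise convergence in fixed dimension. Bounds that track the dimension or an effective dimension are given by Helin and Kretschmann (2022), Spokoiny (2023), Anya Katsevich (2023), and Kasprzak et al. (2025). Alexander Katsevich (2026) uses high-dimensional Laplace asymptotics to study continuum limits. We borrow from Kasprzak et al. the use of a logarithmic Sobolev inequality for the localized posterior.

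*PDE models.* Nickl (2020) proves a Bernstein–von Mises theorem in a weak topology for a Schrödinger equation. Nickl and Wang (2024) and Bohr and Nickl (2024) obtain log-concave approximations from local convexity, an idea we also use. Those results concern a fixed, sufficiently smooth truth, whereas our truth is drawn from the prior. We know of no earlier necessary and sufficient smoothness condition for the Laplace approximation in a nonlinear PDE inverse problem.

#### 1.3.2 Bias and geometric MCMC

*Second-order bias.* The formula behind our correction is classical in nonlinear regression (Box, 1971). Related biases obstruct semiparametric Bernstein–von Mises theorems (Castillo and Rousseau, 2015). Subtracting a mean modeling error from the data is part of the approximation error approach (Kaipio and Somersalo, 2007; Schneider and Helin, 2026) and of posterior linearization (García-Fernández et al., 2015). The limit of our bias is an instance of small-amplitude homogenization (Tartar, 1990).

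*Position-dependent proposals.* Simplified mMALA omits a drift term involving derivatives of the metric; see Xifara et al. (2014). Au et al. (2023) show numerically that position-dependent samplers degenerate when the posterior concentrates on a curved manifold. Our problem is identifiable, and its posterior concentrates at a point.

### 1.4 Contributions

For the model above, we prove the following.

*Two sharp thresholds.* The Laplace approximation has threshold $\alpha=3$ (Theorem 4). Approximation by arbitrary Gaussians has threshold $\alpha=2$, with the endpoint undecided (Theorem 3). Both results hold in total variation on function space.

*An acceptance law.* For $\alpha>2$, we find the limiting acceptance rates of mMALA and of Laplace-preconditioned Crank–Nicolson, uniformly in the step size (Theorem 5).

*A correction.* For $\alpha>2$, shifting the data repairs both the Laplace approximation and mMALA. For $\alpha<2$, no change of the proposal mean repairs mMALA at a fixed step.

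### 1.5 Layout of the paper

Section 2 defines the problem and the algorithms. Section 3 identifies the bias. Sections 4 and 5 state the results on Gaussian approximation and on MCMC. The appendices contain the proofs.

## 2 Preliminaries: Darcy inversion and geometric MCMC

### 2.1 Notations

- Functions are defined on $\mathbb T=(\mathbb R/2\pi\mathbb Z)^2$. Parameters, observables, and noise have mean zero.
- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the $L^2$ pairing and norm. $H^t$ and $C^t=B^t_{\infty,\infty}$ are the Sobolev and Hölder–Zygmund spaces. $P_N$ projects onto frequencies at most $N$.
- $d_{\rm TV}\in[0,1]$ is the total variation distance, and HS stands for Hilbert–Schmidt.
- Constants in $\lesssim$ and $\simeq$ do not depend on $\sigma$.
- Throughout, $s=\alpha-1$ and $N=\sigma^{-1/(\alpha+1)}$, so that $\sigma=N^{-s-2}$.

### 2.2 Nonlinear Bayesian inverse problem

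For a Hölder continuous $m$, put $a=e^m$ and $L_m=-\nabla\cdot a\nabla$. For $i=1,2$, let $U_i=x_i+w_i$, with $w_i$ periodic, solve

$$\nabla\cdot(a\nabla U_i)=0.\qquad\text{(Darcy flow)}$$

The PtO map is $G(m)=(w_1,w_2)$. Its first two derivatives are

$$
\begin{aligned}
(J_mh)_i&=L_m^{-1}\nabla\cdot(ah\nabla U_i),\\
G''_m(h,h)_i&=L_m^{-1}\nabla\cdot\big(ah^2\nabla U_i+2ah\nabla(J_mh)_i\big).
\end{aligned}\tag{1}
$$

We use a published fact special to the plane. For every periodic Hölder continuous $m$,

$$\det\nabla U>0\quad\text{everywhere}.\tag{2}$$

Indeed, $U=(U_1,U_2)$ is an orientation-preserving homeomorphism (Alessandrini and Nesi, 2001), and for Hölder coefficients such a solution has nonvanishing Jacobian (Alessandrini and Nesi, 2018).

**Assumption 1 (Gaussian prior).** The prior is $\mu=\mathcal N(0,\mathcal C)$, where $\mathcal C=(\delta-\gamma\Delta)^{-\alpha}$, $\alpha>1$, $\gamma>0$, and $\delta\ge0$. Its Cameron–Martin space is $\mathscr H=H^\alpha$, with norm $\|\mathcal C^{-1/2}\cdot\|$.

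**Assumption 2 (Data model).** The data are $Y=G(M)+\sigma W$, where $M\sim\mu$ and $W$ is an independent $\mathbb R^2$-valued white noise.

Both assumptions are in force in all statements. Almost surely, $M\in C^t$ for all $t<s$, and $W\in C^t$ for all $t<-1$. Schauder theory therefore makes $\langle Y,G(m)\rangle$ well defined for Hölder continuous $m$. The posterior $\pi$ is given by

$$\frac{d\pi}{d\mu}\propto e^{-\Phi_Y},\qquad \Phi_y(m)=\frac{\|G(m)\|^2}{2\sigma^2}-\frac{\langle y,G(m)\rangle}{\sigma^2}.\qquad\text{(Bayes' rule)}$$

In Sections 4 and 5, limits are taken as $\sigma\to0$ and hold in probability.

### 2.3 Local Gaussian approximation of the posterior

Define

$$\mathcal I_y(m)=\tfrac12\|m\|_{\mathscr H}^2+\Phi_y(m),\qquad K_m=(\mathcal C^{-1}+\sigma^{-2}J_m^*J_m)^{-1}.$$

A MAP estimate is a global minimizer of $\mathcal I_Y$ on $\mathscr H$. The *Laplace approximation* at a critical point $z$ of $\mathcal I_Y$ is $\mathcal N(z,K_z)$. We always use this Gauss–Newton covariance. Its Cameron–Martin norm is

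$$|g|_z^2=\|g\|_{\mathscr H}^2+\sigma^{-2}\|J_zg\|^2,$$

and we write $(\cdot,\cdot)_z$ for the inner product.

### 2.4 Geometric MCMC

For a step size $\Delta t\in(0,4]$, put $\rho=(4-\Delta t)/(4+\Delta t)\in[0,1)$. The mMALA proposal of Beskos et al. (2017) is

$$\mathcal N\big(\rho m+(1-\rho)A_Y(m),\ (1-\rho^2)K_m\big),\qquad A_y(m)=\sigma^{-2}K_mJ_m^*\big(y-G(m)+J_mm\big).\tag{3}$$

The Laplace-preconditioned Crank–Nicolson (LA-pCN) proposal at a critical point $z$ replaces $A_Y(m)$ by $z$ and $K_m$ by $K_z$.

Let $\Pi$ be the joint law of $m\sim\pi$ and a proposal $m'$ from $m$. Let $\Pi^T$ be the law of $(m',m)$. The Metropolis–Hastings chain (Tierney, 1998) has stationary acceptance rate

$$\mathrm{acc}=1-d_{\rm TV}(\Pi,\Pi^T).\tag{4}$$

## 3 The homogenization bias

The mean second-order effect of a fluctuation drawn from the local Gaussian is

$$q(m)=\tfrac12\,\mathbb E\,G''_m(\xi,\xi),\qquad\xi\sim\mathcal N(0,K_m).\qquad\text{(Bias)}$$

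To describe its limit, write $\omega=k/|k|$ for $k\in\mathbb R^2$ and set

$$
\begin{aligned}
\varsigma_m(x,k)&=\Big(\gamma^\alpha|k|^{2\alpha}+|k|^{-2}\sum_i(\omega\cdot\nabla U_i(x))^2\Big)^{-1},\\
\Theta_m(x)&=\frac1{(2\pi)^2}\int_{\mathbb R^2}(I-2\omega\omega^T)\,\varsigma_m(x,k)\,dk,\\
\bar q(m)_i&=\tfrac12L_m^{-1}\nabla\cdot(a\Theta_m\nabla U_i).
\end{aligned}
$$

Thus $N^{-2s}\bar q$ is the first-order response of the pressure to the effective permeability $a(I+\frac12N^{-2s}\Theta_m)$. The matrix $\Theta_m$ is trace free. It arises because the data constrain some wave directions more than others.

Let $\kappa(m)$ be the norm of the $L^2$-orthogonal projection of $\bar q(m)$ onto the closure of the range of $J_m$.

**Proposition 1 (Limit of the bias).** *If $m_\sigma\to m$ in $C^\beta$ for some $\beta>0$, then $N^{2s}q(m_\sigma)\to\bar q(m)$ as distributions. Moreover, $\kappa(M)>0$ almost surely.*

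The proof is in Appendix B. The size of the bias in units of the noise is

$$\chi=\kappa(M)\,\sigma^{-(3-\alpha)/(\alpha+1)}=\kappa(M)\,N^{2-s}.\tag{5}$$

## 4 Gaussian approximation of the posterior

### 4.1 Central modes and corrected data

Let $\alpha>2$. Put $t_0=\frac12(1+\min\{s,2\})$ and

$$\|h\|_N=N\|h\|_{H^{-1}}+N^{-t_0}\|h\|_{H^{t_0}}.$$

Fix a sufficiently small $\epsilon>0$, depending only on $\alpha$. Call a point $z$ *central* if the ball $\{m:\|m-z\|_N\le N^{-s+3\epsilon}\}$ has posterior mass greater than $1/2$. This property depends only on the data.

**Proposition 2 (Central modes).** *Let $\alpha>2$. With probability tending to one, $\mathcal I_Y$ has exactly one central critical point $\hat m$, and it is a strict local minimizer.*

*Call $\hat q$ admissible if $\|\hat q-q(\hat m)\|/\sigma\to0$. For admissible $\hat q$, with probability tending to one, $\mathcal I_{Y-\hat q}$ also has exactly one central critical point $c$. One admissible choice is*

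$$\hat q=G(\hat m+\xi)-G(\hat m)-J_{\hat m}\xi,\qquad\xi\sim\mathcal N(0,K_{\hat m}).\qquad\text{(One-sample correction)}$$

Given a Laplace sample, this correction costs one evaluation of $G$ and one Jacobian action.

### 4.2 The threshold for arbitrary Gaussians

**Theorem 3 (Gaussian approximation).**

*(a) If $\alpha>2$ and $\hat q$ is admissible, then*

$$d_{\rm TV}\big(\pi,\mathcal N(c,K_{\hat m})\big)\to0,\qquad|\hat m-c|_{\hat m}=\chi+o(1+\chi).$$

*(b) If $1<\alpha<2$, then $\inf_\nu d_{\rm TV}(\pi,\nu)\to1$, where $\nu$ ranges over all Gaussian measures on $L^2$.*

Proposition 2 and part (a) are proved in Appendix C, and part (b) in Appendix D.

### 4.3 The threshold for the Laplace approximation

**Theorem 4 (Laplace approximation).** *Let $e_\sigma$ be the infimum of $d_{\rm TV}(\pi,\mathcal N(z,K_z))$ over all critical points $z$ of $\mathcal I_Y$, with $\inf\emptyset=1$.*

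*(a) If $\alpha>3$, then $\hat m$ is the unique MAP estimate with probability tending to one, and $d_{\rm TV}(\pi,\mathcal N(\hat m,K_{\hat m}))\to0$.*

*(b) If $\alpha=3$, then $e_\sigma\to\operatorname{erf}(\kappa(M)/\sqrt8)\in(0,1)$.*

*(c) If $1<\alpha<3$, then $e_\sigma\to1$.*

The proof is in Appendix E. Since (c) covers every critical point, a better optimizer cannot remove the failure.

## 5 Acceptance rates of geometric MCMC

For admissible $\hat q$, define *corrected mMALA* by replacing $A_Y$ in (3) with $A_{Y-2\hat q}$. The target remains $\pi$. The factor two appears because the current state carries a posterior fluctuation of its own. To leading order, $\hat m$ lies halfway between the posterior center $c$ and the proposal center $A_Y(m)$.

**Theorem 5 (Acceptance law).**

*(a) Let $\alpha>2$, and base LA-pCN at $\hat m$. Uniformly in $\rho\in[0,1)$,*

$$
\begin{aligned}
\mathrm{acc}&=\operatorname{erfc}\big(\chi\sqrt{1-\rho}\big)+o(1),&&\text{(mMALA)}\\
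\mathrm{acc}&=\operatorname{erfc}\big(\tfrac12\chi\sqrt{1-\rho}\big)+o(1),&&\text{(LA-pCN)}\\
\mathrm{acc}&=1-o(1).&&\text{(Corrected mMALA)}
\end{aligned}
$$

*At $\rho=0$, the law of two consecutive states of the stationary corrected chain is within $o(1)$ of $\pi\otimes\pi$ in total variation.*

*(b) If $2<\alpha<3$, the $L^2(\pi)$ spectral gaps of mMALA and LA-pCN tend to zero uniformly in $\rho\in[0,1)$.*

*(c) Let $1<\alpha<2$ and fix $\rho\in[0,1)$. Every Gaussian proposal with covariance $(1-\rho^2)K_m$ has $\mathrm{acc}\to0$, whatever its mean.*

The proof is in Appendix F. For $2<\alpha<3$, the mMALA acceptance rate thus stays away from zero exactly when $\Delta t=O(\sigma^{2(3-\alpha)/(\alpha+1)})$. A surrogate that reproduces $G$ and its Jacobian perfectly inherits this restriction.

## 6 Conclusion

In planar periodic Darcy inversion, exact local geometry gives an asymptotically exact Laplace approximation only for priors of order $\alpha>3$. Between orders two and three, the missing information is a single vector in data space, and one Laplace sample estimates it accurately enough. Below order two, no Gaussian approximates the posterior.

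Some questions remain open. At $\alpha=2$ we prove that the Laplace approximation fails, but we do not settle mMALA or approximation by other Gaussians. For $2<\alpha\le3$ we do not prove that the central mode is a global minimizer. The proofs use (2) and full-field data, so they do not cover three dimensions, a single experiment, or the finite sensor arrays of Cao et al. (2024).

## Appendix A. PtO estimates and posterior concentration

Fix $\beta>0$ small in terms of $\alpha$, and take $\epsilon$ small in terms of $\alpha$ and $\beta$. Let $X$ be the closure of the trigonometric polynomials in $C^\beta$. Write

$$\|r\|_*=\|r\|_{C^{-1-\epsilon/2}},\qquad r(m)=\frac{Y-G(m)}\sigma.$$

Then $\|r\|_*\lesssim\|r\|$, and $\|W\|_*$ has all moments.

**Lemma 6 (PtO estimates).**

*(a) $G:C^t\to C^{1+t}$ is real analytic for every noninteger $t>0$.*

*(b) Uniformly for $m$ in bounded subsets of $C^\beta$,*

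$$\|\nabla J_mg\|_{H^t}\lesssim\|g\|_{H^t}\quad(t=0,\epsilon),\qquad\|G''_m(g,g)\|_{H^1}\lesssim\|g\|_{L^4}^2,\tag{6}$$

$$
\begin{aligned}
|\langle r,J_mg\rangle|&\lesssim\|r\|_*\|g\|_{H^{2\epsilon}},\\
|\langle r,G''_m(g,g')\rangle|&\lesssim\|r\|_*\|g\|_{H^{2\epsilon}}\|g'\|_{H^{2\epsilon}},\\
|\langle r,G'''_m(g,g',h)\rangle|&\lesssim\|r\|_*\|g\|_{H^{2\epsilon}}\|g'\|_{H^{2\epsilon}}\|h\|_{C^{2\epsilon}}.
\end{aligned}\tag{7}
$$

*(c) $\|h\|\lesssim\|\nabla J_mh\|$, locally uniformly in $m\in X$.*

*(d) If $\alpha>2$, then $m\mapsto J_m$ is continuous from $H^{t_0}$ to the bounded operators $H^{-1}\to L^2$. On an $H^{t_0}$-neighborhood of $M$, we have $\|J_mh\|\simeq\|h\|_{H^{-1}}$.*

**Proof.** Part (a) follows from Schauder theory and analyticity of operator inversion.

For (b), put $\Gamma_m=\nabla L_m^{-1}\nabla\cdot$. Calderón–Zygmund estimates make $\Gamma_m$ bounded on $L^p$ for $1<p<\infty$. With $a'=e^{m'}$, we have $\Gamma_m-\Gamma_{m'}=\Gamma_m(a-a')\Gamma_{m'}$. Writing $d_zf=f(\cdot+z)-f$, translation covariance gives

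$$\|d_z\Gamma_mf\|_{L^p}\lesssim\|d_zf\|_{L^p}+|z|^\beta\|f\|_{L^p}.$$

Hence $\Gamma_m$ is also bounded on $B^\epsilon_{p,2}$, whose norm is

$$\|f\|_{L^p}+\Big(\int\|d_zf\|_{L^p}^2|z|^{-2-2\epsilon}dz\Big)^{1/2}.$$

Differentiating the PDE expresses $\nabla G_m^{(k)}(h_1,\ldots,h_k)$ as a finite sum. Each term applies $\Gamma_ma$ and multiplications by the $h_j$ to $\nabla U\in C^\beta$. Hölder's inequality yields

$$\|\nabla G_m^{(k)}(h_1,\ldots,h_k)\|_{B^\epsilon_{p,2}}\lesssim\prod_j\|h_j\|_{B^\epsilon_{p_j,2}},\qquad\frac1p=\sum_j\frac1{p_j}<1,$$

for finite $p_j$, and the same bound in Lebesgue spaces. This proves (6). For (7), use

$$H^{2\epsilon}\subset B^\epsilon_{2/(1-\epsilon),2},\qquad C^{2\epsilon}\subset B^\epsilon_{2/\epsilon,2},\qquad|\langle r,f\rangle|\lesssim\|r\|_*\|\nabla f\|_{B^\epsilon_{p,2}}.$$

For (c), write $a\nabla U_i=\nabla^\perp V_i$. The map $V=(V_1,V_2)$ is periodic plus linear, and its linear part is invertible because the homogenized matrix is positive definite. By (2), $V$ is a proper local $C^1$ diffeomorphism of the plane. It is therefore a global one, and it descends to a diffeomorphism of flat tori. For $\varphi=\tilde\varphi\circ V$,

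$$\sum_ia\nabla U_i\cdot\nabla\varphi_i=\det\nabla V\ \big[(\partial_2\tilde\varphi_1-\partial_1\tilde\varphi_2)\circ V\big].$$

Given a mean-zero $f$, the function $(f/\det\nabla V)\circ V^{-1}$ has mean zero. Solving a Poisson equation on the image torus makes the right side equal to $f$, with $\|\varphi\|_{H^1}\lesssim\|f\|$. By (1),

$$\langle h,f\rangle=-\langle J_mh,L_m\varphi\rangle.\tag{8}$$

This proves (c) at each $m$. Local uniformity follows from the norm continuity of $\nabla J_m$ on $L^2$.

For (d), note that $H^{t_0}\subset W^{1,p}$ for some $p>2$. Both $L_m^{-1}:L^2\to H^2$ and $a\nabla U\in W^{1,p}$ depend continuously on $m\in W^{1,p}$. Functions in $W^{1,p}$ are multipliers of $H^1$. Hence

$$J_m^*\phi=-\sum_ia\nabla U_i\cdot\nabla L_m^{-1}\phi_i$$

defines an operator $L^2\to H^1$ that depends continuously on $m$. At $m=M$, the map $V$ is $C^2$, so the construction above gives $\|\varphi\|_{H^2}\lesssim\|f\|_{H^1}$. Then (8) gives the lower bound, which persists near $M$. ∎

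**Lemma 7 (Typical set).** *Let $\mathcal A$ be the set of $m$ such that*

$$\|r(m)\|_*\le N^\epsilon,\qquad\|m\|_{C^{s-\epsilon/2}}\le N^\epsilon,\qquad\frac{d\pi}{d\mu}(m)\le e^{N^{2+\epsilon}},$$

$$\|m-M\|\le N^{-s+\epsilon},\qquad\|G(m)-G(M)\|\le N^{-s-1+\epsilon}.$$

*Then $\mathbb E\,\pi(\mathcal A)\to1$.*

**Proof.** Draw $M'$ from $\pi$, independently of $M$ given $Y$. Then $(M',Y)$ has the law of $(M,Y)$, so $W'=r(M')$ is a white noise. The first two conditions therefore hold with probability tending to one.

Put $v=G(M')-G(M)=\sigma(W-W')$. Its $H^{-1-\epsilon/2}$ norm is $O_{\mathbb P}(\sigma)$. Its $H^{\alpha-\epsilon/2}$ norm is $O_{\mathbb P}(1)$ by Lemma 6(a). Interpolation gives

$$\|v\|_{H^t}=O_{\mathbb P}(N^{t-\alpha+\epsilon/2}),\qquad t=0,1.$$

This proves the last condition. With $h=M'-M$, the two PDEs give $L_MJ_M(e^h)=-\nabla\cdot(e^{M'}\nabla v)$. The operator $J_M$ annihilates constants. Lemma 6(c) therefore bounds the $L^2$ distance from $e^h$ to its mean by $O_{\mathbb P}(\|v\|_{H^1})$. Since $h$ has mean zero and $\|h\|_\infty=O_{\mathbb P}(1)$, taking logarithms gives the same bound for $\|h\|$.

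For the density bound, let $p(\cdot\mid M)$ and $p$ be the conditional and marginal densities of $Y$ relative to the law of $\sigma W$. Let $p_1$ be the density of $\sigma W+Z$, with independent $Z\sim\mathcal N(0,P_N)$. Then $p(Y)\ge e^{-N}p_1(Y)$ except with probability at most $e^{-N}$. For $f=(I-P_N)G(M)/\sigma$,

$$\log\frac{p(Y\mid M)}{p_1(Y)}\le CN^2\log N+\tfrac12\|P_NY\|^2+\tfrac12\|f\|^2+\langle W,f\rangle=O_{\mathbb P}(N^{2+\epsilon/2}),$$

because $G(M)\in H^{\alpha-\epsilon/4}$. This proves the density condition for $M$, and hence for $M'$. ∎

**Reduction to a fixed realization.** Every sequence $\sigma\to0$ has a subsequence along which $\pi(\mathcal A)\to1$ almost surely. To prove convergence in probability, it suffices to prove convergence along such subsequences for almost every $(M,W)$. In Appendices C–F we fix such a realization, and constants may depend on it. An admissible $\hat q$ is handled by passing to a further subsequence.

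Interpolating between $C^{-1}\supset L^2$ and $C^{s-\epsilon/2}$ shows that, for large $N$,

$$\|m-M\|_X\le N^{-\beta}\qquad(m\in\mathcal A).\tag{9}$$

**Lemma 8 (Gaussians charging a ball).** *Suppose that $\mathcal N(z,\Sigma)$, on a separable Banach space $\mathcal X$, gives mass at least $p_0$ to the ball of radius $\varrho$ about $M$. Then $\|z-M\|_{\mathcal X}\le C\varrho$, and $\mathbb E\|\xi\|_{\mathcal X}^k\le C\varrho^k$ for $\xi\sim\mathcal N(0,\Sigma)$. The constants depend only on $p_0$ and $k$.*

**Proof.** Anderson's inequality gives $\mathbb P(\|\xi\|_{\mathcal X}\le\varrho)\ge p_0$. Each unit linear functional of $\xi$ then has standard deviation at most $\varrho/p_0$. Gaussian isoperimetry gives the moment bounds. Markov's inequality and the mass assumption locate $z$. ∎

By the zero–one law for subspaces, a Gaussian on $L^2$ that charges $\mathcal A$ is carried by $X$, so the lemma applies to it. See Bogachev (1998) for these Gaussian facts.

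## Appendix B. Proof of Proposition 1

For continuous $\phi$, let $B_{m,\phi}$ be the symmetric operator with quadratic form $\langle\phi,G''_m(h,h)\rangle$. With $p_i=L_m^{-1}\phi_i$, this form equals

$$-\sum_i\int a\nabla p_i\cdot\big(h^2\nabla U_i+2h\nabla(J_mh)_i\big).$$

Thus $B_{m,\phi}$ is bounded on $L^2$. In operator norm it is analytic in $m\in X$, and bounded and linear in $\phi$. For smooth $m$ and $\phi$, it is a pseudodifferential operator with principal symbol

$$\mathfrak b(x,\omega)=-a\sum_i\nabla p_i\cdot(I-2\omega\omega^T)\nabla U_i.$$

After decreasing $\beta$, we may assume that $m_\sigma\to m$ in $X$. We prove that

$$\|K_{m_\sigma}\|_{L^2\to L^2}\lesssim N^{-2\alpha},\qquad\operatorname{tr}K_{m_\sigma}\lesssim N^{-2s},\tag{10}$$

$$N^{2s}\operatorname{tr}(B_{m_\sigma,\phi}K_{m_\sigma})\to\frac1{(2\pi)^2}\iint\mathfrak b\,\varsigma_m\,dx\,dk=2\langle\phi,\bar q(m)\rangle.\tag{11}$$

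The limit (11) is the first claim of the proposition.

*Part I: Coercivity.* Put $D=-i\nabla$, $T_m=\nabla J_m$, and $\Lambda^2=N^{-2\alpha}\mathcal C^{-1}$. For $0\le\tau\le1$, define

$$S_\tau(m)=\Lambda^2+T_m^*f_\tau(D/N)T_m,\qquad f_\tau(k)=\min\{|k|^{-2},\tau^{-2}\}.$$

Then $K_m=N^{-2\alpha}S_0(m)^{-1}$. Split $T_mh$ at frequency $RN$, with $R\ge1$. Lemma 6(b,c) gives

$$\|h\|^2\lesssim R^2\langle f_\tau(D/N)T_mh,T_mh\rangle+R^{-2\epsilon}\big(\|h\|^2+\|\Lambda h\|^2\big).$$

Taking $R$ large shows that $S_\tau\gtrsim I+\Lambda^2$, uniformly in $\tau$ and locally uniformly in $m$. Since $\alpha>1$, we obtain $\operatorname{tr}S_\tau^{-1}\lesssim N^2$. This proves (10).

*Part II: The trace.* The difference $S_0-S_\tau$ has rank $O(\tau^2N^2)$. The inverses are uniformly bounded, so they differ by $O(\tau^2N^2)$ in trace norm. For $\tau>0$ and $m'$ near $m$, the resolvent identity gives

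$$\|S_\tau(m_\sigma)^{-1}-S_\tau(m')^{-1}\|_{\rm tr}\lesssim N^2\tau^{-2}\|m_\sigma-m'\|_X.$$

Choose $\tau$ small, and then choose a smooth $m'$ close to $m$. Together with the continuity of $B_{m,\phi}$ and of the right side of (11), this reduces the proof to fixed smooth $m$ and $\phi$.

Let $0\le\zeta\le1$ be smooth and radial, zero near the origin, and one for $|k|\ge\tau$. Replace $S_0$ by

$$\zeta(D/N)S_0\zeta(D/N)+I-\zeta(D/N)^2,$$

and replace $B_{m,\phi}$ by $B_{m,\phi}\zeta(D/N)$. Both changes have rank $O(\tau^2N^2)$. The first new operator is an elliptic semiclassical operator with symbol $\zeta^2/\varsigma_m+1-\zeta^2$. This symbol is bounded below independently of $\tau$. For large $N$ the inverse is therefore bounded independently of $\tau$, and it has order $-2\alpha<-2$. The semiclassical trace formula (Zworski, 2012) gives (11) up to $O(\tau^2)$. Let $\tau\to0$.

*Part III: Nonvanishing.* Put $\psi=\cos x_1$ and

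$$F(m)=\langle\bar q(m),J_m\psi\rangle.$$

Radial integration gives

$$\Theta_m=C_0\int_{|\omega|=1}(I-2\omega\omega^T)\Big(\sum_i(\omega\cdot\nabla U_i)^2\Big)^{-\vartheta}d\omega,\qquad\vartheta=\frac{\alpha-1}{\alpha+1},\quad C_0>0.$$

By (2), $F$ is real analytic on all of $X$.

For $m=t\psi$, we have $\nabla U_2=e_2$ and $\nabla U_1=(1-t\psi+O(t^2))e_1$. The matrix $\Theta_m$ is diagonal and depends only on $x_1$. Hence $\bar q(m)=\frac12J_m(\Theta_m)_{11}$. Since $\int_{|\omega|=1}(1-2\omega_1^2)\omega_1^2\,d\omega=-\pi/2$,

$$(\Theta_m)_{11}=-C_0\pi\vartheta\,t\psi+O(t^2),\qquad F(t\psi)=-\tfrac12C_0\pi\vartheta\,t\|J_0\psi\|^2+O(t^2).$$

Thus $F$ is not identically zero.

On each line parallel to a Fourier mode, $F$ vanishes either identically or on a null set. The indicator of $\{F=0\}$ therefore does not depend, up to null sets, on any finite set of Karhunen–Loève coordinates. By Kolmogorov's zero–one law it is almost surely constant. Since $\mu$ has full support in $X$,

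$$F(M)\ne0\quad\text{almost surely}.\tag{12}$$

Finally, $\kappa(M)\ge|F(M)|/\|J_M\psi\|$. ∎

## Appendix C. Proofs of Proposition 2 and Theorem 3(a)

Let $\alpha>2$. Write $\mathsf G=G/\sigma$ and $\mathsf J=J/\sigma$, and set

$$|g|^2=\|g\|_{\mathscr H}^2+\sigma^{-2}\|g\|_{H^{-1}}^2,\qquad\mathcal S=\{m:\|m-M\|_N\le N^{-s+4\epsilon}\},\qquad\eta=N^{-(s-1)/2}.$$

The convex set $\mathcal S$ shrinks to $M$ in $H^{t_0}\subset X$. By Lemma 6(d), $|g|_m\simeq|g|$ on $\mathcal S$. Interpolation gives

$$\|g\|_{H^t}\lesssim N^{t-\alpha}|g|\quad(-1\le t\le\alpha),\qquad\|m-m'\|_{H^{2\epsilon}}\lesssim N^{-s+6\epsilon}\quad(m,m'\in\mathcal S).\tag{13}$$

For $m\in\mathcal A$, interpolation also gives $\|m-M\|_{H^t}\lesssim N^{t-s+2\epsilon}$ for $0\le t\le t_0$. Taylor's formula and Lemma 6 give

$$\|m-M\|_{H^{-1}}\lesssim\|G(m)-G(M)\|+\|m-M\|_{H^{2\epsilon}}^2.$$

Since $s>1$, it follows that

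$$\|m-M\|_N\lesssim N^{-s+2\epsilon}\qquad(m\in\mathcal A).\tag{14}$$

In particular, $\pi(\mathcal S)\to1$.

For $m\in\mathcal S$, the covariance $K_m$ is dominated by the Fourier multiplier $C\min\{\sigma^2|k|^2,|k|^{-2\alpha}\}$. Also $\mathsf J_mK_m\mathsf J_m^*\le I$. Gaussian comparison gives, in every fixed moment, for $\xi\sim\mathcal N(0,K_m)$,

$$\|\xi\|_N+\|\xi\|_{L^4}\lesssim N^{-s},\qquad\|\xi\|_{H^{2\epsilon}}+\|\xi\|_{C^{2\epsilon}}\lesssim N^{-s+3\epsilon},\qquad\|\mathsf J_m\xi\|_*\lesssim1.\tag{15}$$

In this appendix, HS norms refer to $(\mathscr H,|\cdot|)$.

**Lemma 9 (Local estimates).** *Let $m,m'\in\mathcal S$ and $\xi\sim\mathcal N(0,K_m)$.*

*(a) $|\langle r,(\mathsf J_m-\mathsf J_{m'})g\rangle|\lesssim\eta\|r\|_*|g|$.*

*(b) The forms $|\cdot|_m^2$ and $|\cdot|_{m'}^2$ differ by $O(\eta)$ in HS norm. Consequently $d_{\rm TV}(\mathcal N(0,K_m),\mathcal N(0,K_{m'}))\lesssim\eta$.*

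*(c) $\|q(m)\|_{H^1}\lesssim N^{-2s}$ and $\|q(m)-q(m')\|\lesssim\eta\sigma$.*

*(d) Restricted to the event $m+\xi\in\mathcal S$, both*

$$G(m+\xi)-G(m)-J_m\xi-q(m)\qquad\text{and}\qquad(J_{m+\xi}-J_m)\xi-2q(m)$$

*have root mean square $L^2$ norm $O(\eta\sigma)$.*

**Proof.** Integrate (7) along the segment from $m'$ to $m$, and use (13). This gives (a) with $N^{1-s+8\epsilon}\le\eta$ in place of $\eta$.

For an auxiliary white noise $W'$, any operator $T$ into $L^2$ satisfies

$$\|T\|_{\rm HS}^2=\mathbb E\sup_{|g|\le1}\langle W',Tg\rangle^2.$$

Thus (a) implies $\|\mathsf J_m-\mathsf J_{m'}\|_{\rm HS}\lesssim\eta$. The operators $\mathsf J_m$ are uniformly bounded, which proves the first claim of (b). The second follows from the Gaussian relative entropy formula and Pinsker's inequality.

Let $H_r=\langle r,\mathsf G''_m(\cdot,\cdot)\rangle$. By (7), (13), and (15),

$$\|H_r\|_{\rm HS}^2\simeq\mathbb E\sup_{|g|\le1}H_r(\xi,g)^2\lesssim\eta^2\|r\|_*^2.\tag{16}$$

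For $g=\xi$ or $g=m-m'$, the same estimates give, in root mean square,

$$\sup_{z\in\mathcal S}\|\mathsf G'''_z(g,\xi,\xi)\|\lesssim N^{2-2s+12\epsilon}\le\eta.\tag{17}$$

The first claim of (c) follows from (6) and (15). For the second, change the base point of $G''$ and then the covariance. By (17), the first change costs $O(\eta\sigma)$. Paired with a unit vector $r\in L^2$, the second costs $O(\eta^2\sigma)$, by (b), (16), and the HS Cauchy–Schwarz inequality.

Finally,

$$\mathbb E\big\|\mathsf G''_m(\xi,\xi)-2q(m)/\sigma\big\|^2=\mathbb E_{W'}\operatorname{Var}_\xi H_{W'}(\xi,\xi)\lesssim\mathbb E\|H_{W'}\|_{\rm HS}^2\lesssim\eta^2.$$

Taylor's formula and (17) now prove (d). ∎

**Proof of Proposition 2.** Let $q_0\in L^2$ satisfy $\|q_0\|\le N$. On $\mathcal S$,

$$\|r(m)-q_0\|_*\lesssim\|W\|_*+\|m-M\|_{H^{-1}}/\sigma+N\lesssim N^{1+4\epsilon}.$$

By (7) and (13),

$$D^2\mathcal I_{Y-\sigma q_0}(m)(g,g)=|g|_m^2-\langle r(m)-q_0,\mathsf G''_m(g,g)\rangle\ge|g|_m^2-C\eta|g|^2\ge\lambda|g|^2,\tag{18}$$

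with $\lambda>0$ independent of $\sigma$.

Put $\bar M=P_NM$. Both $\|\bar M\|_{\mathscr H}$ and $\|\mathsf G(M)-\mathsf G(\bar M)\|$ are $O(N^{1+\epsilon})$. By (7), $|\langle W,\mathsf J_{\bar M}g\rangle|\lesssim N^{1+2\epsilon}|g|$. The derivative of $\mathcal I_{Y-\sigma q_0}$ at $\bar M$ therefore has dual norm $O(N^{1+2\epsilon})$.

The ball $|m-\bar M|\le N^{1+3\epsilon}$ lies in $\mathcal S$. By (18), the minimizer $z$ over this ball satisfies $|z-\bar M|\lesssim N^{1+2\epsilon}$. It is thus an interior point, and

$$\|z-M\|_N\lesssim N^{-s+2\epsilon}.\tag{19}$$

By (18), $z$ is the only critical point in $\mathcal S$. By (14), $z$ is central and every central point lies in $\mathcal S$.

Apply this with $q_0=0$, and then with $q_0=\hat q/\sigma$, which Lemma 9(c) allows. The one-sample correction is admissible by (15), (19), and Lemma 9(d). ∎

**Proof of Theorem 3(a).** Put $q_0=\hat q/\sigma$ and $r_0=r(c)-q_0$. Since $c$ is critical,

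$$\langle c,g\rangle_{\mathscr H}=\langle r_0,\mathsf J_cg\rangle\qquad(g\in\mathscr H).\tag{20}$$

Hence $\nu=\mathcal N(c,K_c)$ is proportional to $e^{-\Psi}\mu$, where

$$\Psi(m)=\tfrac12\|\mathsf J_c(m-c)\|^2-\langle r_0,\mathsf J_c(m-c)\rangle.$$

By (15) and (19), $\nu(\mathcal S)\to1$. Let $\pi_{\mathcal S}$ and $\nu_{\mathcal S}$ be the two measures conditioned on $\mathcal S$.

*Part I: Fisher information.* For $m=c+\xi$, put

$$R=\mathsf G(m)-\mathsf G(c)-\mathsf J_c\xi-q_0,\qquad\text{so that}\qquad r(m)=r_0-\mathsf J_c\xi-R.\tag{21}$$

Admissibility and Lemma 9(c,d) show that $\mathbb E_{\nu_{\mathcal S}}\|R\|^2\to0$. Differentiation gives

$$D(\Psi-\Phi_Y)(m)g=\langle r_0-\mathsf J_c\xi,(\mathsf J_m-\mathsf J_c)g\rangle-\langle R,\mathsf J_mg\rangle.$$

Let $\mathcal F$ be the mean square dual norm of this derivative under $\nu_{\mathcal S}$. Lemma 9(a) and (15) give

$$\sqrt{\mathcal F}\lesssim\eta(1+\|r_0\|_*)+o(1).\tag{22}$$

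*Part II: Functional inequalities.* A probability density on a convex subset of Euclidean space whose negative logarithm has Hessian at least $\lambda$ satisfies the transportation and logarithmic Sobolev inequalities with constant $\lambda$ (Bobkov and Ledoux, 2000). With the Wasserstein distance $\mathcal W_2$ taken in $|\cdot|$, the bound (18) yields

$$\frac\lambda2\mathcal W_2^2(\nu_{\mathcal S},\pi_{\mathcal S})\le\mathrm{KL}(\nu_{\mathcal S}\|\pi_{\mathcal S})\le\frac{\mathcal F}{2\lambda}.\tag{23}$$

To justify this in infinite dimensions, first replace $\mu$ in both measures by its image under $P_n$. For fixed $\sigma$, the potentials and their derivatives are bounded and continuous on $\mathcal S$. The boundary of $\mathcal S$ is $\mu$-null, since $t\mapsto\mu(\|m-M\|_N\le t)$ is positive and log-concave, hence continuous, for $t>0$. As $n\to\infty$, dominated convergence handles the entropy and the upper bound $\mathcal F$. Tightness of couplings and lower semicontinuity of $|\cdot|$ handle $\mathcal W_2$.

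*Part III: The residual.* Couple $m'\sim\pi_{\mathcal S}$ and $m=c+\xi\sim\nu_{\mathcal S}$ according to (23). By Markov's inequality, there is an outcome on which

$$m'\in\mathcal A,\qquad|m-m'|\lesssim\sqrt{\mathcal F},\qquad\|\mathsf J_c\xi\|_*+\|R\|\lesssim1.$$

Lemma 6(d) gives $\|r(m)-r(m')\|\lesssim|m-m'|$. Thus (21) and (22) imply

$$\|r_0\|_*\lesssim N^\epsilon+\sqrt{\mathcal F}\lesssim N^\epsilon+\eta\|r_0\|_*.$$

The last term can be absorbed, so

$$\|r_0\|_*\lesssim N^\epsilon,\qquad\mathcal F\to0.\tag{24}$$

Pinsker's inequality now gives $d_{\rm TV}(\pi,\nu)\to0$. Lemma 9(b) lets us replace $K_c$ by $K_{\hat m}$.

*Part IV: The shift.* Put $b=\hat m-c$ and $b_m=K_m\mathsf J_m^*q_0$. Subtract (20) from the corresponding equation for $\hat m$:

$$\langle b,g\rangle_{\mathscr H}=\langle r_0,(\mathsf J_{\hat m}-\mathsf J_c)g\rangle+\langle q_0-\mathsf G(\hat m)+\mathsf G(c),\mathsf J_{\hat m}g\rangle.$$

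Lemma 9(a) and (24) give $|b-b_{\hat m}|\lesssim\eta|b|+o(1)$. Moreover,

$$|b_{\hat m}|_{\hat m}=\sup_g\frac{\langle q_0,J_{\hat m}g\rangle}{(\sigma^2\|g\|_{\mathscr H}^2+\|J_{\hat m}g\|^2)^{1/2}}.$$

Proposition 1, Lemma 9(c), and compactness of $H^1\subset L^2$ show that, in $L^2$,

$$q_0=N^{2-s}\big(\bar q(M)+o(1)\big)+o(1).$$

Lemma 6(d) gives $\|(J_{\hat m}-J_M)g\|=o(\|J_Mg\|)$, uniformly in $g$. Dropping the first term of the denominator gives an upper bound for the supremum, and fixing $g$ gives a matching lower bound. The supremum is therefore $\chi+o(1+\chi)$.

Lemma 9(a,b) also gives $|b_m-b_{\hat m}|\lesssim\eta\|q_0\|$ on $\mathcal S$. Since $\kappa(M)>0$, we have $\|q_0\|\lesssim1+\chi$. Therefore, uniformly in $m\in\mathcal S$,

$$|b|_m=\chi+o(1+\chi),\qquad|b_m-b|=o(1+\chi).\tag{25}$$

∎

## Appendix D. Proof of Theorem 3(b)

Let $1<\alpha<2$. In this appendix, operator and HS norms refer to $L^2$. Put

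$$N'=N^{1+\epsilon},\qquad P=P_{N'},\qquad n=\operatorname{rank}P\simeq N^{2+2\epsilon},\qquad\tau=(N')^{-2\alpha}N^{-\epsilon}.$$

For a covariance $\Sigma$, let $Q$ be its spectral projection onto $[0,\tau)$.

**Lemma 10 (Degenerate directions).** *Suppose that a sequence of Gaussians $\nu=\mathcal N(z,\Sigma)$ satisfies $\nu(\mathcal A)\ge p_0>0$. Then $\|QP\|_{\rm HS}^2\ge c_0n$ for some $c_0>0$ and all large $N$.*

**Proof.** Put $\phi=J_M\psi\in C^{1+\beta}$ and $B=B_{M,\phi}$. By (11) and (12), the symbol $\mathfrak b$ is not identically zero. For an order-zero pseudodifferential operator, Szegő's limit theorem says that $n^{-1}\|PBP\|_{\rm HS}^2$ tends to the mean square of its principal symbol. This extends to $B$ by smooth approximation in operator norm. Hence $\|PBP\|_{\rm HS}\gtrsim\sqrt n$.

Let $\xi\sim\mathcal N(0,\Sigma)$. By (9) and Lemma 8, both $\|z-M\|_X$ and every moment norm of $\|\xi\|_X$ are $O(N^{-\beta})$. Fix $k\ge2$ with $\beta(k+1)\ge\alpha+1$. Let $p$ be the Taylor polynomial of degree $k$ at zero of

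$$\xi\mapsto\langle G(z+\xi)-Y,\phi\rangle.$$

If $z+\xi\in\mathcal A$, then $|p(\xi)|\lesssim\sigma N^\epsilon$.

For a Gaussian polynomial of degree at most $k$, Carbery and Wright (2001) prove that

$$\mathbb P\big(|p|\le t(\mathbb Ep^2)^{1/2}\big)\le Ck\,t^{1/k}.$$

The constant is dimension free, so the inequality extends to our setting by finite-dimensional approximation. Consequently $(\mathbb Ep^2)^{1/2}\lesssim\sigma N^\epsilon$.

Put $B'=\mathbb E\,D^2p(\xi)$. Since $D^2p$ is a Taylor polynomial of $m\mapsto B_{m,\phi}$, we have $\|B'-B\|\to0$. The second Wiener chaos component of $p$ has squared norm $\frac12\|\Sigma^{1/2}B'\Sigma^{1/2}\|_{\rm HS}^2$. Therefore

$$\|(I-Q)B'(I-Q)\|_{\rm HS}\le\tau^{-1}\|\Sigma^{1/2}B'\Sigma^{1/2}\|_{\rm HS}\lesssim N^{\alpha-1+6\epsilon}=o(\sqrt n).$$

The last step uses $\alpha<2$. The lemma now follows from

$$\sqrt n\lesssim\|PB'P\|_{\rm HS}\le\|(I-Q)B'(I-Q)\|_{\rm HS}+2\|B'\|\,\|QP\|_{\rm HS}.\qquad∎$$

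**Proof of Theorem 3(b).** Suppose that $d_{\rm TV}(\pi,\nu)$ stays away from one along a subsequence of Gaussians. Then $\nu(\mathcal A)$ stays away from zero, so Lemma 10 applies.

At least $c_0n/2$ squared singular values of $PQ$ are at least $c_0/2$. Their right singular vectors span a subspace $V\subset\operatorname{ran}Q$ of dimension $l\ge c_0n/2$. For $v\in V$,

$$\langle\Sigma v,v\rangle\le\tau\|v\|^2,\qquad\langle\mathcal Cv,v\rangle\gtrsim(N')^{-2\alpha}\|v\|^2.$$

Let $P_V$ be the orthogonal projection onto $V$, and put

$$\mathcal D=\{m:\|P_V(m-z)\|^2\le N^{\epsilon/2}\tau l\}.$$

Markov's inequality gives $\nu(\mathcal D)\to1$. Multiplying the maximal prior density on $V$ by the volume of the ball gives

$$\mu(\mathcal D)\le(CN^{-\epsilon/2})^{l/2}\le e^{-n}$$

for large $N$. By the density condition defining $\mathcal A$,

$$\pi(\mathcal D)\le\pi(\mathcal A^c)+e^{N^{2+\epsilon}-n}\to0.$$

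Thus $d_{\rm TV}(\pi,\nu)\to1$, a contradiction. ∎

## Appendix E. Proof of Theorem 4

*Part I: Singularity for $1<\alpha<3$.* Suppose that a subsequence of Laplace approximations $\mathcal N(z,K_z)$ gives $\mathcal A$ mass at least $p_0>0$. By (9) and Lemma 8, $z\to M$ in $X$, and $\xi\sim\mathcal N(0,K_z)$ tends to zero in $X$ in probability.

Put $\phi=J_z\psi$, which is bounded in $C^{1+\beta}$, and $T(m)=\langle r(m),\phi\rangle$. On $\mathcal A$ we have $|T|\lesssim N^\epsilon$. On the other hand, norm continuity of $B_{m,\phi}$ gives

$$T(z+\xi)=T(z)-\langle\mathsf J_z\xi,\phi\rangle-\frac{\langle\xi,B_{z,\phi}\xi\rangle}{2\sigma}+o_{\mathbb P}\big(\|\xi\|^2/\sigma\big).$$

Since $z$ is critical, $T(z)=\sigma\langle z,\psi\rangle_{\mathscr H}=O(\sigma)$. The second term has variance at most $\|\phi\|^2$.

By (11), the quadratic form has mean $N^{-2s}(2F(M)+o(1))$. By (10), its variance is $O(N^{-2\alpha-2s})=o(N^{-4s})$, and $\mathbb E\|\xi\|^2\lesssim N^{-2s}$. Hence

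$$T(z+\xi)=-N^{3-\alpha}\big(F(M)+o_{\mathbb P}(1)\big).$$

By (12) and $\epsilon<3-\alpha$, the Laplace mass of $\mathcal A$ tends to zero. This contradiction proves (c).

*Part II: The central mode for $\alpha\ge3$.* Theorem 3(a) and the formula for the distance between translated Gaussians give

$$d_{\rm TV}\big(\pi,\mathcal N(\hat m,K_{\hat m})\big)=\operatorname{erf}(\chi/\sqrt8)+o(1).$$

By (14) and Lemma 8, a Gaussian whose overlap with $\pi$ stays positive eventually has its center in $\mathcal S$. The only critical point there is $\hat m$. This proves (b) and the convergence in (a).

*Part III: Global minimality for $\alpha>3$.* It suffices to show that every $m\in\mathscr H$ with $\mathcal I_Y(m)\le\mathcal I_Y(\bar M)$ lies in $\mathcal S$. Put

$$h=m-\bar M,\qquad v=G(m)-G(\bar M),\qquad E=N+\|m\|_{\mathscr H}+\|\bar M\|_{\mathscr H}+\|v\|/\sigma.$$

Let $\bar a$ and $\bar U$ correspond to $\bar M$. Since $s>2$, the functions $\bar a$, $\nabla\bar a$, and $\nabla\bar U$ are uniformly bounded. Subtracting the two PDEs in nondivergence form gives

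$$-\Delta v-\nabla m\cdot\nabla v=\nabla h\cdot\nabla\bar U.\tag{26}$$

Because $\alpha>3$, the first two derivatives of $m$ are bounded by $CE$. Test (26) with $v$, and integrate the drift term by parts. Then use (26) again to bound $\Delta v$. This gives

$$\|\nabla v\|^2\lesssim E\|v\|^2+\|h\|_{H^1}\|v\|,\qquad\|v\|_{H^2}\lesssim E^3.\tag{27}$$

Equation (26) also reads $L_{\bar M}(v-J_{\bar M}h)=\bar a\nabla h\cdot\nabla v$. Test it with $H^2$ functions and move the derivative off $v$. Lemma 6(d) then gives

$$\|h\|_{H^{-1}}\lesssim(1+\|h\|_{H^2})\,\sigma E.\tag{28}$$

We distinguish two cases.

- If $\|h\|_{H^2}\le1$, then $|h|\lesssim E$. By (13), $\|h\|_{H^1}\lesssim\sigma E^3(N/E)^2$.
- If $\|h\|_{H^2}>1$, then $\|h\|_{H^{-1}}\lesssim\sigma E\|h\|_{H^2}$. Interpolation gives $\|h\|_{H^2}\lesssim(\sigma E)^{(t-2)/3}E$ for $2\le t\le\alpha$. Taking $t=\alpha$ shows that $E\gtrsim N^{\alpha-2}$. Taking $t=3$ gives
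$$\|h\|_{H^1}\lesssim(\sigma E)^{1/3}\|h\|_{H^2}\lesssim\sigma E^3(\sigma E^4)^{-1/3}.$$

Since $(\alpha+1)/(\alpha-2)<4$, both cases give $\|h\|_{H^1}\lesssim\sigma E^3(N/E)^\theta$ for some $\theta\in(0,1]$ depending only on $\alpha$. By (27) and interpolation, for every small $\epsilon'>0$,

$$|\langle W,v\rangle|/\sigma\lesssim\|v\|_{H^{1+\epsilon'}}/\sigma\lesssim E^{2+(\alpha+4)\epsilon'}(N/E)^{\theta/2}.$$

Both $\|\bar M\|_{\mathscr H}$ and $\|\mathsf G(M)-\mathsf G(\bar M)\|$ are $O(N^{1+\epsilon'})$. Thus $\mathcal I_Y(m)\le\mathcal I_Y(\bar M)$ implies

$$E^2\lesssim N^{2+2\epsilon'}+E^{2+(\alpha+4)\epsilon'}(N/E)^{\theta/2}.$$

For $\epsilon'$ small enough, this forces $E\lesssim N^{1+\epsilon}$. Since $\epsilon<\alpha-3$, the second case is excluded. Hence $|h|\lesssim N^{1+\epsilon}$, and $m\in\mathcal S$. ∎

## Appendix F. Proof of Theorem 5

*Part I: Proposal centers.* Let $\alpha>2$. By Theorem 3(a), replacing the law of the current state by that of $m=c+\xi$, with $\xi\sim\mathcal N(0,K_c)$, changes $\Pi$ by $o(1)$ in total variation. Put

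$$R'=(\mathsf J_m-\mathsf J_c)\xi-2q_0.$$

Equations (3), (20), and (21) give the identity

$$\big(A_{Y-2\hat q}(m)-c,\ g\big)_m=\langle r_0,(\mathsf J_m-\mathsf J_c)g\rangle+\langle R'-R,\mathsf J_mg\rangle.$$

Also $A_Y(m)=A_{Y-2\hat q}(m)+2b_m$. Lemma 9, (24), and (25) therefore imply

$$|A_{Y-2\hat q}(m)-c|=o_{\mathbb P}(1),\qquad|A_Y(m)-c-2b|=o_{\mathbb P}(1+\chi).\tag{29}$$

Put $d=2b$ for mMALA, $d=b$ for LA-pCN, and $d=0$ for corrected mMALA.

*Part II: A Gaussian comparison.* Consider the pair

$$m=c+\xi,\qquad m'=c+\rho\xi+(1-\rho)d+\sqrt{1-\rho^2}\,\xi',\tag{30}$$

where $\xi'$ is an independent copy of $\xi$. Its proposal kernel is reversible for $\mathcal N(c+d,K_c)$. For the target $\mathcal N(c,K_c)$, the log acceptance ratio is therefore $-(d,m'-m)_c$. This variable has law $\mathcal N(-u/2,u)$ with $u=2(1-\rho)|d|_c^2$. The acceptance rate of (30) is thus

$$\operatorname{erfc}\big(\tfrac12|d|_c\sqrt{1-\rho}\big).\tag{31}$$

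By Lemma 9(b), an error $g$ in the proposal center, together with the change of covariance, alters the proposal by $O(\eta+\sqrt{1-\rho}\,|g|)$ in total variation. For corrected mMALA, (29) then shows that $\Pi$ is within $o(1)$ of the law of (30), uniformly in $\rho$. By (4), this proves both claims about that chain.

For the other two chains, take any sequence of values of $\rho$. Pass to a subsequence on which $\chi\sqrt{1-\rho}$ is bounded or tends to infinity. In the bounded case the same comparison applies, and (25) and (31) give the stated formulas.

In the unbounded case, choose a trigonometric polynomial $g$ with $|g|_c=1$ and $(g,b)_c=(1+o(1))\chi$. The functional $\ell=(g,\cdot)_c$ is continuous on $L^2$. By (29),

$$\ell(m'-m)=(1-\rho)\big(\ell(d)+o_{\mathbb P}(\chi)\big)+O_{\mathbb P}\big(\sqrt{1-\rho}\big).\tag{32}$$

So the event $\{\ell(m')>\ell(m)\}$ has probability tending to one under $\Pi$. Its probability under $\Pi^T$ then tends to zero. By (4), $\mathrm{acc}\to0$, which completes (a).

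*Part III: Spectral gaps.* Let $2<\alpha<3$, so that $\chi\to\infty$. Define $\ell$ as above. The half-space $\mathcal H=\{m:\ell(m-c)>0\}$ has posterior mass tending to $1/2$.

If $\chi\sqrt{1-\rho}\to\infty$, the stationary chain moves with probability $o(1)$. If $\chi\sqrt{1-\rho}$ is bounded, the increment (32) tends to zero, while $\ell(m-c)$ is asymptotically standard normal. In both cases the stationary flow out of $\mathcal H$ tends to zero. Using the indicator of $\mathcal H$ in the variational formula for the gap proves (b).

*Part IV: The range $1<\alpha<2$.* Use the notation of Appendix D, with $m\in\mathcal A$ and $\Sigma=(1-\rho^2)K_m$. The vectors $v\in\operatorname{ran}P$ with $P_NJ_mv=0$ form a subspace of codimension $O(N^2)=o(n)$ in $\operatorname{ran}P$. For such $v$, the bound (6) gives $\|J_mv\|\lesssim\|v\|/N$. Hence

$$\|Qv\|^2\le\frac{\tau|v|_m^2}{1-\rho^2}\lesssim\tau\big((N')^{2\alpha}+\sigma^{-2}N^{-2}\big)\|v\|^2\lesssim N^{-\epsilon}\|v\|^2.$$

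Thus $\|QP\|_{\rm HS}^2=o(n)$. By Lemma 10, the proposal gives $\mathcal A$ mass $o(1)$, uniformly in $m\in\mathcal A$ and in the proposal mean. Therefore $\Pi(\mathcal A\times\mathcal A^c)\to1$, whereas $\Pi^T(\mathcal A\times\mathcal A^c)\le\pi(\mathcal A^c)\to0$. Equation (4) proves (c). ∎
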